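# Factorially long descents in the matching based neighborhood for the Vehicle Routing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angel, Bampis and Pascual showed that, for the Vehicle Routing Problem (VRP) with unit demands, their *multi-insertion neighborhood* can be searched in polynomial time once a set of mobile customers is given. We show that the number of steps of the resulting local search cannot be made polynomial, however the mobile customers and the improving neighbors are chosen. With the best possible choices, the worst-case number of improving steps needed to reach a local optimum with $n$ customers is at most $1$ for capacity two, $2^{\Theta(n)}$ for capacity three, and $n^{\Theta(n)}$ for every capacity at least four. The last bound also holds for a single tour, that is, for the assignment neighborhood of the traveling salesman problem. The lower bounds use symmetric metric distances with $O(n\log n)$ bits each and a prescribed initial solution.

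**Keywords:** local search, exponential neighborhood, vehicle routing problem, lower bound, all-exp property

## 1 Introduction

The running time of a local search algorithm depends on the time spent in each step and on the number of steps. Work on exponential neighborhoods has mostly addressed the first quantity, by identifying large neighborhoods that can be searched in polynomial time [AEOP02]. A classical example is the *assignment neighborhood* of the traveling salesman problem (TSP) [SD81, Gut99]. One may hope that such a neighborhood also keeps the number of steps small. Indeed, if costs are ignored, four moves of this type lead from any tour to any other [GY99].

For small neighborhoods, the number of steps has been studied in depth [JPY88, SY91]. A neighborhood has the *all-exp property* if, from suitable initial solutions, every sequence of improving moves ending in a local optimum is exponentially long. Krentel [Kre89] initiated such results for the $k$-opt neighborhoods of the TSP. Heimann, Hoang and Hougardy proved the property for $k\ge5$ [HHH24] and have now established it for all $k\ge2$ [HHH26]. The construction in [HHH26], like those for Max-Cut [MS23] and valued constraints [KV26], is a chain of layers in which each layer makes the previous one run twice. These results do not carry over to larger neighborhoods, whose additional moves may be shortcuts. To our knowledge, the bounds they give for the TSP are also no larger than $2^{O(n)}$ for $n$ cities.

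This paper concerns the *multi-insertion neighborhood* of Angel, Bampis and Pascual [ABP08], which extends the assignment neighborhood to the VRP. For unit demands and a given set of mobile customers, they find a best neighbor by a minimum cost flow computation. They leave the choice of the mobile customers open, and we ask how much a good choice could achieve. We therefore let the search choose, at each step, any mobile set and any improving neighbor. Let $T_C(n)$ be the worst-case number of steps that it then needs to reach a local optimum, with capacity $C$ and at most $n$ customers. We prove

$$T_2(n)\le 1,\qquad T_3(n)=2^{\Theta(n)},\qquad T_C(n)=n^{\Theta(n)}\quad\text{for all }C\ge4 .$$

The constants in the last bound do not depend on $C$, and the bound also holds for a single tour. Dynamic programming over subsets solves the problem exactly in $2^{O(n)}$ operations [HK62]. So from capacity four on, descent in this neighborhood is asymptotically slower in the worst case than exact solution.

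The lower bounds hold for symmetric metric distances. They also apply to searches that accept worsening moves, as long as the cost never exceeds that of the initial solution. Nor do they depend on a stopping rule that is hard to test. In the instances for $C\ge4$, every non-optimal solution that the search can visit is improved by one of four mobile sets fixed in advance.

We borrow the idea of a chain of layers from the works above, and the use of winding numbers from graph recoloring [CvdHJ11]. Two further ingredients are needed. The chain must resist moves that relocate a linear number of customers at once. In addition, each layer must count up to $n^{\Omega(1)}$ while using only a constant number of customers on average. For this the layers share their customers, according to a triangle-free family of lines due to Wenger [Wen91].

**Overview.** Section 2 proves the upper bounds. Section 3 gives two tools for building instances, and Section 4 treats capacity three. Section 5 constructs a counter with large digits, which Section 6 turns into VRP instances of any capacity at least four. Section 7 concludes.

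**Notation and definitions.** An instance consists of a depot $0$, customers of unit demand, a distance $d$ and a capacity $C$. It is *metric* if $d$ is symmetric and satisfies the triangle inequality. A solution is a set of tours through the depot, each with at most $C$ customers, which together visit every customer once. Its cost is its total length. A tour with exactly $C$ customers is *full*. We write a tour as the list of its customers.

A *neighbor* of a solution $S$ is obtained as follows [ABP08]. Some customers are declared *mobile*; the others and the depot are *fixed*. The mobile customers are removed and then reinserted, at most one into each arc of the remaining tours, subject to the capacity. Tours left empty disappear. Passing to a neighbor $S'$, for any mobile set, is a *move*. We will often use two consequences of the definition:

* Each tour of $S'$ has an *origin*, a tour of $S$ with the same fixed customers in the same order. Distinct tours have distinct origins.
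* No two consecutive customers of a tour of $S'$ are both mobile.

A *local optimum* is a solution with no cheaper neighbor for any mobile set. A *descent* is a sequence of strictly improving moves that ends in a local optimum. Formally, $T_C(n)$ is the maximum length of a shortest descent, over all metric instances with capacity $C$ and at most $n$ customers, and over all initial solutions.

Given an initial solution $S_0$, a solution is *cheap* if it costs at most as much as $S_0$. A sequence of moves from $S_0$ is *bounded* if all its solutions are cheap, and these solutions are then called *accessible*. Every descent from $S_0$ is bounded.

**Example 1.** Let $C=3$ and let $S$ have the tours $(1,2,3)$ and $(4,5,6)$. If only customers $3$ and $5$ are fixed, then $(2,3,4),(1,5,6)$ is a neighbor of $S$. The first tour has slid by one position along the path $1,2,3,4$. Section 4 is built on such slides.

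## 2 Upper bounds on the length of a descent

The bounds of this section hold for arbitrary distances.

**Theorem 2.1** *We have $T_2(n)\le1$, $T_3(n)\le n2^{n+1}$, and $T_C(n)\le 4n(2n)^{n/2}$ for every $C$.*

**Proof:** Let $C=2$, and let $S^*$ be a cheapest solution among those with at most as many tours as $S$. Moves never create tours, so $S^*$ is a local optimum. Any $s$ two-customer tours of $S^*$ meet at least $s$ tours of $S$. By Hall's theorem, we can fix one customer in each two-customer tour of $S^*$ so that the fixed customers lie in distinct tours of $S$. Make all other customers mobile, and use the remaining tours of $S$ as origins for the one-customer tours of $S^*$. This shows that $S^*$ is a neighbor of $S$.

For general $C$, write down for each tour the sequence of its customers in even positions. The *signature* of a solution is the set of the nonempty sequences so obtained, together with the number of tours. Two solutions with the same signature are neighbors: fix the customers in even positions.

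Consider a descent $S_0,S_1,\dots$ that always moves to a cheapest neighbor over all mobile sets. If $S_i$ and $S_j$ had the same signature with $j\ge i+2$, then $S_j$ would be a neighbor of $S_i$ cheaper than $S_{i+1}$. So each signature occurs at most twice.

For $C=3$ there are at most $n2^n$ signatures. In general, a signature is described by the number of tours and a list of $h\le n/2$ customers with marks between the sequences. This gives at most $n\sum_{h\le n/2}(2n)^h\le2n(2n)^{n/2}$ signatures. $\square$

## 3 Description of instances by weighted graphs

We describe an instance by a graph $G$ on the depot and the $n$ customers, with nonnegative integer edge weights $w$, and by an initial solution $S_0$ that uses only edges of $G$. Let $H$ be one more than the sum of all weights. Following a standard device (see [Kre89]), set $d(x,y)=H+w(x,y)$ on the edges of $G$, and $d(x,y)=2H$ on all other pairs of distinct vertices. These distances lie in $[H,2H]$, so the instance is metric.

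**Lemma 3.1** *Suppose that $S_0$ has $k$ tours, each with at least three customers, and that either $k=1$ or all these tours are full. Then every cheap solution has $k$ tours and uses only edges of $G$. Its cost is $(n+k)H$ plus its weight.*

**Proof:** Every solution has at least $k$ tours, and a solution with $k'$ tours has $n+k'$ arcs. The cost of $S_0$ is less than $(n+k+1)H$. An additional tour, or an arc outside $G$, would bring the cost up to at least this value. $\square$

The second tool stores customers that are not currently in use. Certain customers, called *terminals*, are partitioned into *pools*, and each pool $P$ has a *quota* $k_P$. For $C\ge3$, *adding parking* means the following. Join every terminal to the depot. For each pool $P$, create $|P|-k_P$ paths $p_1,\dots,p_{C-1}$ of new customers, and join $p_1$ to the depot and $p_{C-1}$ to all terminals of $P$. All these edges have weight $0$ unless stated otherwise.

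**Lemma 3.2** *Suppose that parking has been added and that all tours of $S_0$ are full. In a cheap solution, each parking path of a pool $P$ lies in a tour $(p_1,\dots,p_{C-1},x)$ with $x\in P$, up to direction. The other tours, called working tours, together contain exactly $k_P$ terminals of each pool $P$. In a move between cheap solutions, the origin of a working tour is a working tour.*

**Proof:** By Lemma 3.1 all tours are full and use only edges of $G$. The vertices $p_1,\dots,p_{C-2}$ have degree two, which forces the form of the parking tours and hence the quotas. In a move, one of $p_1,p_2$ is fixed, so the origin of a parking tour is the tour that contained the same path. Since origins are distinct, the last claim follows. $\square$

## 4 Case where the capacity is three

Let $m\ge2$. For $1\le i\le m$, *wheel* $i$ is a cycle of nine terminals $t_{i,j}$, $j\in\mathbb Z_9$. The edge $t_{i,j}t_{i,j+1}$ has weight $(j\bmod3)\,3^i$. The terminals $t_{i,0},t_{i,3},t_{i,6}$ are *upper* and the other six are *lower*. Terminals are colored as follows.

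| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| color of upper terminal | 0 | | | 1 | | | 2 | | |
| color of lower terminal | | 1 | 2 | | 0 | 1 | | 2 | 0 |

We delete $t_{m,3}$ and $t_{m,6}$, and form the following pools.

* For each $i<m$ and each color, the upper terminal of wheel $i$ and the two lower terminals of wheel $i+1$ with that color form a pool of quota $1$.
* The lower terminals of wheel $1$ form a pool of quota $2$.
* The terminal $t_{m,0}$ forms a pool of quota $1$.

Finally we add parking with $C=3$. There are $9m-2$ terminals and the quotas sum to $3m$. So there are $6m-2$ parking paths and $21m-6$ customers.

The tour $(t_{i,x},t_{i,x+1},t_{i,x+2})$ is said to be at *position* $x$ on wheel $i$. Its weight is $3^i$, $3\cdot3^i$ or $2\cdot3^i$ according as $x\equiv0$, $1$ or $2\pmod3$. By the table, its upper terminal has color $\lceil x/3\rceil \bmod 3$, and its two lower terminals have the two colors other than $\lfloor2x/3\rfloor\bmod3$. Hence tours at positions $x_1,\dots,x_m$, one on each wheel, meet the quotas if and only if

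$$\lceil x_i/3\rceil\equiv\lfloor2x_{i+1}/3\rfloor\pmod3\qquad(1\le i<m).\tag{1}$$

The deletions restrict $x_m$ to $\{-2,-1,0\}$ modulo $9$. The initial solution $S_0$ has $x_m=-2$ and $x_i=-3\cdot2^{m-i}$ for $i<m$, with all other terminals parked. For these integers, the two sides of (1) are equal.

**Theorem 4.1** *In this metric instance, which has capacity $3$ and $21m-6$ customers:*

*(i) every accessible solution that is not optimal has a cheaper neighbor with at most six mobile customers;*

*(ii) every bounded sequence of moves from $S_0$ to an optimal solution has at least $3\cdot2^{m-1}$ moves.*

**Proof:** By Lemma 3.2, each working tour of a cheap solution consists of three consecutive terminals of a wheel. Let $s_i$ be the number of such tours on wheel $i$. The quotas give $s_m=1$ and $s_i+2s_{i+1}=3$, so $s_i=1$ for all $i$. Thus every cheap solution is described by positions satisfying (1). It is optimal exactly when all its positions are multiples of $3$.

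(i) Let $i$ be the smallest index with $x_i\not\equiv0\pmod3$. Increase $x_i$ by one and, if $i>1$, increase $x_{i-1}$ by one as well.

The step of wheel $i$ leaves $\lceil x_i/3\rceil$ unchanged and increases $\lfloor2x_i/3\rfloor$ by one. The step of wheel $i-1$ starts at a multiple of $3$, so it increases $\lceil x_{i-1}/3\rceil$ by one and leaves $\lfloor2x_{i-1}/3\rfloor$ unchanged. Hence (1) still holds. The weight falls by at least $3^i-2\cdot3^{i-1}>0$.

This change is a move. Each of the at most two tours slides as in Example 1, around the fixed terminal $t_{\cdot,x+2}$. The terminals that they drop take the parking places of the terminals that they pick up.

(ii) Consider a move between cheap solutions. In a new working tour, either the middle customer or both end customers are fixed. The origin is a working tour containing these customers. So it lies on the same wheel, and its position differs by at most one.

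We can therefore follow the positions along the sequence as integers, starting from the values in $S_0$ and changing each by at most one per move. The integer $\lceil x_i/3\rceil-\lfloor2x_{i+1}/3\rfloor$ is initially $0$, is always a multiple of $3$, and changes by at most $2$ in a move. It thus remains $0$.

At the end, $x_m=0$ and all positions are multiples of $3$. It follows that $x_{m-1}=0$, and so on down to $x_1=0$. So $x_1$ has traveled a distance of $3\cdot2^{m-1}$. $\square$

By (i), every descent from $S_0$ ends in an optimal solution, so (ii) applies to it. With Theorem 2.1 this gives $T_3(n)=2^{\Theta(n)}$.

**Example 2.** For $m=2$, a descent takes $(x_1,x_2)$ through
$$(-6,-2),\ (-5,-1),\ (-4,-1),\ (-3,-1),\ (-2,0),\ (-1,0),\ (0,0),$$
with weights $30,27,24,21,18,15,12$.

## 5 A counter with large digits

To go beyond $2^{O(n)}$, we need wheels with many positions but without many customers of their own. The wheels will be lines in a common set of points. They must be able to take any positions simultaneously, and no wheel may take a shortcut through the points of the others.

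Let $q$ be a large prime, and put
$$U=\mathbb F_q^3,\qquad m=q^2(q-1)/2,\qquad L=4\lfloor\sqrt q\rfloor,\qquad B=L/4-1 .$$
Let $\ell_1,\dots,\ell_m$ be the affine lines of $U$ whose direction is $(1,a,a^2)$ for some $a\in\{1,\dots,(q-1)/2\}$, as in [Wen91]. Each line has $q$ points, each point lies on $(q-1)/2$ lines, and two lines share at most one point.

These lines form *no triangle*: three non-collinear points cannot be pairwise joined by them. Indeed, the three sides would have distinct, linearly dependent directions, whereas any three vectors $(1,a,a^2)$ with distinct values of $a$ are independent.

**Lemma 5.1** *For $q$ large enough, there are labelings $\varphi_i:\ell_i\to\mathbb Z_L$ with the following property. For all $j_1,\dots,j_m\in\mathbb Z_L$, there are distinct points $u_i\in\ell_i$ with $\varphi_i(u_i)=j_i$ for all $i$.*

**Proof:** Choose all values $\varphi_i(u)$ independently and uniformly. Suppose the property fails. By Hall's theorem there are $s\ge1$ lines, a label $j_i$ for each of them, and a set $Y$ of $s$ points that contains every point of these lines carrying the chosen label.

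Fix the lines, the labels and $Y$. The lines have $sq$ incidences with points, of which at most $sq/2$ involve $Y$. Each of the other incidences must avoid one prescribed label. This has probability at most $e^{-sq/(2L)}\le e^{-s\sqrt q/8}$.

There are at most $(mLq^3)^s\le q^{7s}$ choices of lines, labels and $Y$. Finally, $\sum_{s\ge1}(q^7e^{-\sqrt q/8})^s<1$ for large $q$. $\square$

Fix such labelings. The counter has *levels* $1,\dots,m$ and four types of terminals:

* a *key* $k_v$ for each $v\in U$;
* the *points* of $U$;
* the *letters* $o_i,a_i^\pm,b_i^\pm,c_i^\pm$ of each level $i$;
* the *flags* $f_i,f_i^\pm$ of each level $i$.

The letters and flags of level $m$ with sign $+$ are deleted, along with their edges. There are at most $2q^3+10m\le7q^3$ terminals. We omit the level index when it is clear.

Define $y_i(x)$, for $x\in\mathbb Z_L$, by the cyclic word
$$y_i(0)\,y_i(1)\cdots y_i(L-1)=o\,a^+b^+c^+\,(o\,a^-b^-c^-)^B .$$
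Let $\rho(x)$ be the integer in $\{0,\dots,L-1\}$ congruent to $-x$, and let $\omega_i=m(4L)^{i-1}$. The edges between terminals are the following.

1. *Keys and points.* The key $k_v$ is joined to $v$ with weight $0$. It is joined with weight $1$ to each $u\ne v$ such that $u$ and $v$ lie on a line $\ell_i$ with $\varphi_i(u)-\varphi_i(v)\in\{0,1\}$.
2. *Points and letters.* For each $x\in\mathbb Z_L$, the letter $y_i(x)$ is joined to the points of $\ell_i$ with label $x+1$, with weight $4\rho(x)\omega_i$. It is also joined to those with label $x$, with weight $(4\rho(x)+2)\omega_i$. This is unambiguous because consecutive letters of the word differ.
3. *Letters and flags.* Within level $i$, for each sign $\varepsilon$, the edges $of$, $a^\varepsilon f^\varepsilon$, $b^\varepsilon f^\varepsilon$ and $c^\varepsilon f$ have weight $0$. The edges $a^\varepsilon f$ and $c^\varepsilon f^\varepsilon$ have weight $\omega_i$.

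The keys form one pool and the points another, each of quota $m$. The remaining pools have quota $1$:
$$P_i=\{o_i,\,c_i^+,\,c_i^-,\,a_{i-1}^+,\,b_{i-1}^+,\,a_{i+1}^-,\,b_{i+1}^-\},\qquad Q_i=\{f_i,\,f_{i-1}^+,\,f_{i+1}^-\}\qquad(1\le i\le m).$$
Terminals that do not exist are omitted. We also put $a_1^-,b_1^-$ in $P_1$ and $f_1^-$ in $Q_1$.

A *configuration* consists of $m$ disjoint paths (key, point, letter, flag) that together meet all quotas, where the $i$-th path has its letter and flag in level $i$. Its weight is the total weight of the paths. The point $u_i$ of the $i$-th path lies on $\ell_i$. The *position* of level $i$ is the unique $x_i\in\mathbb Z_L$ such that its letter is $y_i(x_i)$ and $\varphi_i(u_i)\in\{x_i,x_i+1\}$.

Two configurations are *adjacent* if, in each level, no two consecutive entries of the path both differ. In Section 6, moves will lead to adjacent configurations.

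The letter of level $i$ lies in a pool $P_{\pi(i)}$ with $|\pi(i)-i|\le1$. The quotas say that $\pi$ is a permutation, and hence a product of disjoint transpositions of consecutive indices. The same holds for the flags. So the quotas of the pools $P_i$ and $Q_i$ are equivalent to the following conditions, for $1\le i<m$:

$$\text{level } i\text{ has letter }a^+\text{ or }b^+\iff\text{level }i+1\text{ has letter }a^-\text{ or }b^-,\tag{2}$$
$$\text{level } i\text{ has flag }f^+\iff\text{level }i+1\text{ has flag }f^-.\tag{3}$$

**Lemma 5.2** *Between adjacent configurations, each position changes by at most one. For $i<m$, the letter of level $i$ changes from $o$ to $a^+$ if and only if the letter of level $i+1$ changes from $o$ to $a^-$. The same holds for the reverse changes.*

**Proof:** If the point of level $i$ is unchanged and has label $j$, then both positions lie in $\{j-1,j\}$.

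Suppose the point changes from $u$ to $u'$. Then the key $k_v$ and the letter are unchanged, and both $u,u'\in\ell_i$ are joined to $k_v$. If $v\notin\ell_i$, then $u,u',v$ form a triangle, which is impossible. So $v\in\ell_i$, and both labels lie in $\{\varphi_i(v),\varphi_i(v)+1\}$. The two positions therefore differ by at most $2$. They have the same letter, so they are congruent modulo $4$, and hence equal.

Now let the letter of level $i$ change from $o$ to $a^+$. Its flag is then unchanged, and it is $f$, the only flag joined to $o$. By (3), level $i+1$ has flag $f^-$ in neither configuration, so it has letter $b^-$ in neither. By (2), its letter is $a^-$ in the second configuration but not in the first. Since its position changes by at most one, its first letter is $o$.

Exchanging the roles of the two levels gives the converse. Exchanging the two configurations gives the claim for the reverse changes. $\square$

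**Lemma 5.3** *Every configuration of positive weight can be turned into a configuration of smaller weight by changing terminals of a single type.*

**Proof:** Take a configuration that cannot be improved in this way. We show in four steps that its weight is $0$.

*Keys.* The key of each level $i$ is $k_{u_i}$. Otherwise, giving every level this key would lower the weight. These keys are distinct because the points are.

*Points.* Suppose that $\varphi_i(u_i)=x_i$ for some $i$. By Lemma 5.1, there are distinct points $u'_h\in\ell_h$ such that $u'_i$ has label $x_i+1$ and every other $u'_h$ has the same label as $u_h$. Each $u'_h$ is joined to $k_{u_h}$ and to the letter of level $h$. Substituting these points raises the weight of the key edges by at most $m$. It lowers the weight of one point–letter edge by $2\omega_i\ge2m$ and leaves the others unchanged, a contradiction. So $\varphi_i(u_i)=x_i+1$ for all $i$.

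To *advance* level $i$ is to replace its letter by $y_i(x_i+1)$, which is joined to $u_i$. Suppose the new letter is also joined to the flag. If $x_i\ne0$, the point–letter edge becomes lighter by $2\omega_i$ and the letter–flag edge heavier by at most $\omega_i$. So the weight falls by at least $\omega_i$. If $x_i=0$, the weight rises by at most $(4(L-1)+3)\omega_i=(4L-1)\omega_i$.

*Signed letters.* Suppose level $i$ has a letter of sign $\varepsilon$. Its *partner* is level $i+1$ if $\varepsilon=+$, and level $i-1$ if $\varepsilon=-$. If $i=1$ and $\varepsilon=-$ there is no partner, and we act on level $1$ alone. We exclude each possible (letter, flag) pair in turn, by an improvement that preserves (2) and (3).

* $(a^\varepsilon,f^\varepsilon)$ or $(c^\varepsilon,f)$. Advance level $i$ alone.
* $(a^\varepsilon,f)$. By (2) and (3), the partner has $(a^{-\varepsilon},f)$. Change the two flags to $f^\varepsilon$ and $f^{-\varepsilon}$.
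* $(c^\varepsilon,f^\varepsilon)$. By (2) and (3), the partner has $(c^{-\varepsilon},f^{-\varepsilon})$. Change both flags to the unsigned ones.
* $(b^\varepsilon,f^\varepsilon)$. By (2), (3) and the first case, the partner has $(b^{-\varepsilon},f^{-\varepsilon})$. Advance both levels.

So every level has the pair $(o,f)$.

*Positions.* Suppose some position is nonzero, and let $i$ be the smallest index with $x_i\ne0$. The next letter of level $i$ is $a^-$. If $i=1$, advancing this level lowers the weight. If $i>1$, then $x_{i-1}=0$ and the next letter of level $i-1$ is $a^+$. Advancing both levels preserves (2) and (3), and lowers the weight by at least $\omega_i-(4L-1)\omega_{i-1}>0$.

Hence all positions are $0$, and every edge in use has weight $0$. $\square$

The *initial configuration* has $x_m=4$ and all other positions $0$. Its flags are unsigned, its points $u_i$ have labels $x_i+1$, and its keys are the $k_{u_i}$. It exists by Lemma 5.1.

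**Theorem 5.4** *Every sequence of successively adjacent configurations from the initial one to one of weight $0$ has at least $B^m$ steps.*

**Proof:** By Lemma 5.2 we can follow the positions as integers that change by at most one per step. At the end they are all multiples of $L$, since the weight is $0$.

Let $N_i$ be the number of changes of the letter of level $i$ from $o$ to $a^-$, minus the number of reverse changes. Level $m$ cannot occupy the residues $1,2,3$ modulo $L$. So it stays in $[4,L]$ and ends at $L$, which gives $N_m=B$.

For $i<m$, Lemma 5.2 shows that the net number of passages of level $i$ from residue $0$ to residue $1$ is $N_{i+1}$. This level starts at $0$ and ends at a multiple of $L$, so it ends at $LN_{i+1}$. Hence $N_i=BN_{i+1}$. In particular, level $1$ ends at $LB^{m-1}\ge B^m$. $\square$

## 6 Case where the capacity is at least four

It remains to place the counter in tours, in such a way that no choice of mobile customers does more than pass to an adjacent configuration.

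**Lemma 6.1** *For every $C\ge4$ and every large prime $q$, there are a metric instance with capacity $C$ and at most $169q^3$ customers, and an initial solution $S_0$, with the following properties.*

*(a) Each accessible solution represents a configuration, and $S_0$ represents the initial one. The cost of an accessible solution is the weight of its configuration plus a constant, and no solution costs less than this constant.*

*(b) A move between accessible solutions leads to an adjacent configuration.*

*(c) From an accessible solution, any change of configuration involving terminals of a single type can be made by a move whose mobile set consists of all terminals of that type.*

*If $C\ge36q^3$, then $S_0$ is a single tour.*

**Proof:** We extend the graph of Section 5 in one of two ways, and define distances as in Section 3. New edges have weight $0$ unless stated otherwise.

*Case $4\le C\le11$.* Add parking. If $C>4$, also add for each level $i$ a path of $C-4$ new customers. Its first vertex $z_i$ is joined to the depot, and its last vertex to the flags of level $i$.

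The *outer* customers are the keys together with the flags if $C=4$, and the keys together with the $z_i$ if $C>4$. Each edge between the depot and a terminal that is not outer gets weight $\Omega$, one more than the weight of the initial configuration.

The solution $S_0$ has one working tour per level, made of the path of that level in the initial configuration and, if $C>4$, its added path. All other terminals are parked. There are at most $7q^3$ tours, all full, and so at most $77q^3$ customers.

Consider a cheap solution. By Lemma 3.2, its parking tours use the same number of edges of weight $\Omega$ as those of $S_0$. Its working tours therefore use none, so both ends of each working tour are outer. The $m$ working tours contain exactly $2m$ outer customers, so outer customers occur only at their ends.

* If $C=4$, the two middle customers of a working tour are joined by an edge, so they are a point and a letter. The end next to the point is a key, and the end next to the letter is a flag.
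* If $C>4$, the tour with end $z_i$ follows the added path, then visits a flag of level $i$, and then a letter of level $i$. Next comes a point or a flag of level $i$, and finally an outer customer. A flag of level $i$ has no outer neighbor other than possibly $z_i$. So the last two customers are a point and a key.

Thus each working tour contains a path (key, point, letter, flag), whose letter and flag have the same level.

Now consider a move between cheap solutions. In a new working tour, the letter or the flag is fixed. So its origin, which is a working tour by Lemma 3.2, has the same level. By induction, every accessible solution has one working tour per level and represents a configuration. A fixed terminal is the same entry of its path before and after the move, and no two consecutive entries are mobile. This proves (b).

Property (a) holds because every cheap solution pays the same amount for its parking tours, and all weights are nonnegative. For (c), replace the terminals in place and distribute the unused ones among the parking tours of their pools. No two terminals of the same type are consecutive, so this is a move.

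*Case $C\ge12$.* Here we do not add parking paths, and terminals are not joined to the depot. We form one *working block* per level, and $|P|-k_P$ *parking blocks* per pool $P$. In $S_0$, a working block holds the path of its level in the initial configuration, and a parking block holds one unused terminal of its pool.

The blocks are arranged in tours, with a *separator* before each block and after the last block of each tour. A separator is a path of at least four new customers. The two extreme vertices of each tour are joined to the depot. The two separator vertices next to a parking block are joined to all terminals of its pool. For the working block of level $i$, the vertex before it is joined to all keys, and the vertex after it to the flags of level $i$.

There are at most $7q^3$ blocks. If $C\ge36q^3$, put them all in one tour, with separators of four vertices. This tour has at most $36q^3$ customers. Otherwise put $r=\lfloor(C-4)/8\rfloor\ge1$ blocks in each tour, possibly fewer in the last one, and lengthen one separator per tour to make it full. Since $C\le19r$, there are at most $19\cdot7q^3+C\le169q^3$ customers. Lemma 3.1 applies in both situations.

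Say that a solution is *well formed* if it has the separators of $S_0$ in the same tours, order and direction, and its blocks hold a configuration and the unused terminals as above. Consider a move from a well formed solution to a cheap solution.

Each separator remains a subpath, since its inner vertices have degree two. It contains at least two fixed customers, since it has at least four vertices. So the separators keep their tours, their order and their direction. No terminal is next to the depot, so all terminals lie in the blocks.

Every parking block contains at least one terminal, because distinct separators are not joined. Every working block contains a path from a key to a flag, which has at least four terminals. These lower bounds add up to the total number of terminals, so all of them are attained. Hence the new solution is well formed.

A fixed terminal stays between the same two separators, which gives (b). Property (a) follows from Lemma 3.1, and (c) follows as in the first case. $\square$

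**Theorem 6.2** *There are constants $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and all $C\ge4$. There exist a metric instance with capacity $C$, at most $n$ customers and integer distances of $O(n\log n)$ bits, an initial solution $S_0$, and four sets of customers, such that:*

*(i) every accessible solution that is not optimal has a cheaper neighbor whose mobile set is one of the four sets;*

*(ii) every bounded sequence of moves from $S_0$ to an optimal solution has at least $n^{cn}$ moves.*

*If $C\ge n$, then $S_0$ is a single tour.*

**Proof:** Choose a prime $q$ between $n^{1/3}/12$ and $n^{1/3}/6$, and apply Lemma 6.1. The instance has at most $169q^3\le n$ customers, and $C\ge n$ implies $C\ge36q^3$. All distances are at most $n^{O(1)}(4L)^m$, so they have $O(n\log n)$ bits. The four sets are the four types of terminals.

By Lemma 5.3 and property (c), an accessible solution whose configuration has positive weight has a cheaper neighbor for one of these sets. By property (a), an accessible solution whose configuration has weight $0$ is optimal. This proves (i), and shows that the accessible optimal solutions are exactly those of weight $0$.

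By property (b) and Theorem 5.4, a bounded sequence that reaches one of them has at least $B^m$ moves. Since $m=\Omega(n)$ and $B=\Omega(n^{1/6})$, this proves (ii). $\square$

By (i), every descent from $S_0$ ends in an optimal solution. Combining Theorems 2.1, 4.1 and 6.2 gives the classification announced in the introduction.

**Corollary 6.3** *For the VRP with unit demands and metric distances, $T_2(n)\le1$, $T_3(n)=2^{\Theta(n)}$, and $T_C(n)=n^{\Theta(n)}$ uniformly for $C\ge4$. The bound $n^{\Theta(n)}$ also holds when the initial solution is a single tour and the capacity is $n$.*

The single-tour bound also covers the simplest use of the assignment neighborhood, in which a step permutes either the cities in even positions or those in odd positions (see [SD81]). By giving some separators a fifth vertex, we can put all keys and letters in odd positions, and all points and flags in even positions. The improvements of Lemma 5.3 are then steps of this kind. Since every such step is a move, this search also needs $n^{\Omega(n)}$ steps before it stops.

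## 7 Conclusion

A best multi-insertion neighbor can be found in polynomial time [ABP08], but no rule for choosing the mobile customers turns this into a polynomial time descent. We have determined the worst-case length of a shortest descent for every capacity, up to a constant factor in the exponent. It becomes exponential at capacity three and factorial at capacity four. On our instances every descent does reach a global optimum, but only after that many moves.

Large distances are unavoidable in such examples, since polynomially bounded integer distances allow only polynomially many improvements. Two questions remain open. The constant $c$ of Theorem 6.2 is small, and we do not know whether the exponent $n/2$ of Theorem 2.1 can be approached. We also do not know whether similar lower bounds hold for points in the Euclidean plane.

## References

[ABP08] E. Angel, E. Bampis, and F. Pascual. An exponential (matching based) neighborhood for the vehicle routing problem. *Journal of Combinatorial Optimization*, 15(2):179–190, 2008.

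[AEOP02] R.K. Ahuja, Ö. Ergun, J.B. Orlin, and A.P. Punnen. A survey of very large-scale neighborhood search techniques. *Discrete Applied Mathematics*, 123:75–102, 2002.

[CvdHJ11] L. Cereceda, J. van den Heuvel, and M. Johnson. Finding paths between 3-colorings. *Journal of Graph Theory*, 67(1):69–82, 2011.

[Gut99] G. Gutin. Exponential neighbourhood local search for the traveling salesman problem. *Computers and Operations Research*, 26:313–320, 1999.

[GY99] G. Gutin and A. Yeo. Small diameter neighbourhood graphs for the traveling salesman problem: at most four moves from tour to tour. *Computers and Operations Research*, 26:321–327, 1999.

[HHH24] S. Heimann, H.P. Hoang, and S. Hougardy. The $k$-Opt algorithm for the traveling salesman problem has exponential running time for $k\ge5$. In *ICALP 2024*, LIPIcs 297, article 84, 2024.

[HHH26] S. Heimann, H.P. Hoang, and S. Hougardy. Closing all-exp gaps in local search for the traveling salesman problem and maximum constraint assignment. arXiv:2610.31513, 2026.

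[HK62] M. Held and R.M. Karp. A dynamic programming approach to sequencing problems. *Journal of the SIAM*, 10(1):196–210, 1962.

[JPY88] D.S. Johnson, C.H. Papadimitriou, and M. Yannakakis. How easy is local search? *Journal of Computer and System Sciences*, 37(1):79–100, 1988.

[Kre89] M.W. Krentel. Structure in locally optimal solutions. In *FOCS 1989*, pages 216–221, 1989.

[KV26] A. Kaznatcheev and W. Volgering. All ascents exponential from valued constraint graphs of pathwidth three. arXiv:2601.16156, 2026.

[MS23] L. Michel and A. Scott. Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. Preprint, 2023.

[SD81] V.I. Sarvanov and N.N. Doroshko. The approximate solution of the traveling salesman problem by a local algorithm with scanning neighborhoods of factorial cardinality in cubic time (in Russian). *Software: Algorithms and Programs*, 31:11–13, 1981.

[SY91] A.A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM Journal on Computing*, 20(1):56–87, 1991.

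[Wen91] R. Wenger. Extremal graphs with no $C^4$'s, $C^6$'s, or $C^{10}$'s. *Journal of Combinatorial Theory, Series B*, 52(1):113–116, 1991.
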